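\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\allowdisplaybreaks

\begin{document}
\title{A short convergence proof for the modified subgradient extragradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Dong, Gibali and Jiang \cite{DGJ} equipped the subgradient extragradient method with the stepsize of the projection and contraction method. They proved that the resulting iterates converge weakly for monotone and Lipschitz continuous variational inequalities in a Hilbert space.

We give a shorter, self-contained proof of their theorem. The idea is to measure distances from the predictor rather than from a solution. Nonexpansiveness of the projection and the Pythagorean theorem show that each step shrinks the distance to the predictor by a fixed factor, and monotonicity passes this gain on to every solution. The argument also gives the best possible constant in the Fej\'er inequality.

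\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$. The variational inequality (VI) problem asks for a point $x^*\in C$ with
\begin{equation}\label{VI}
\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all }x\in C.
\end{equation}
We refer to \cite{FP} for background and applications.

For monotone $F$, the classical scheme is the extragradient method of Korpelevich \cite{Korpelevich}. It computes a \textit{predictor} $y^k$ and then corrects $x^k$:
\begin{equation}\label{EG}
y^k=P_C(x^k-\alpha_kF(x^k)),\qquad x^{k+1}=P_C(x^k-\alpha_kF(y^k)).
\end{equation}
Two changes to the correction are relevant here. The \textit{projection and contraction method} of He \cite{He} and Sun \cite{Sun} changes its stepsize,
\begin{equation}\label{PC}
x^{k+1}=P_C(x^k-\gamma\rho_k\alpha_kF(y^k)),
\end{equation}
where $\gamma\in(0,2)$ and $\rho_k$ is given by \eqref{rho} below. The \textit{subgradient extragradient method} of Censor, Gibali and Reich \cite{CGR} keeps the stepsize and replaces $C$ by the half-space $T_k$ in \eqref{T}:
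\begin{equation}\label{SEM}
x^{k+1}=P_{T_k}(x^k-\alpha_kF(y^k)).
\end{equation}
Dong, Gibali and Jiang made both changes at once and proved weak convergence \cite[Theorem 3.1]{DGJ}. This combination has since been used in strongly convergent and inertial methods, for instance in \cite{TG,SC}.

The proof in \cite{DGJ}, like the later proofs known to us, adapts a computation of Cai, Gu and He \cite{CGH}. One expands $\|x^{k+1}-x^*\|^2$, exchanges $\alpha_kF(y^k)$ for an auxiliary direction $d^k$ in the cross term, splits that term, and completes a square. In \cite{DGJ}, three further estimates then bound $\langle x^k-y^k,d^k\rangle$ from below and $\|d^k\|$ from both sides. By contrast, in \eqref{EG} and \eqref{SEM} the two stepsizes agree, and nonexpansiveness alone gives the familiar bound $\|x^{k+1}-y^k\|\le\alpha_k\|F(x^k)-F(y^k)\|$. This suggests a question.
\vskip 2mm

\textbf{Can nonexpansiveness replace the computation when the two stepsizes differ?}
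\vskip 2mm

It can. The predictor is the projection onto $T_k$ of every point on a normal ray, and we are free to choose the point that matches the second stepsize. With this choice, $\rho_k$ appears as the coefficient of an orthogonal projection onto a line, and the Pythagorean theorem replaces the three estimates. This argument, Lemma \ref{key}, is our contribution.

The passage from that lemma to convergence follows known lines and is written out in full. It is the argument of Solodov and Svaiter \cite{SS} for their hybrid proximal extragradient method, with the standard devices of Minty \cite{Minty} and Opial \cite{Opial}. Monteiro and Svaiter \cite{MS} placed \eqref{EG} in that framework by means of enlargements of monotone operators. For the method of \cite{DGJ} no enlargement is needed, a fact we have not seen in the literature.

Section \ref{Pre} lists the properties of projections that we use. Section \ref{Main} contains the algorithm and the proof. An example in Section \ref{Ex} shows that our constant is optimal, and Section \ref{Fin} has some closing comments.

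\section{Preliminaries}\label{Pre}

Weak convergence is written $\rightharpoonup$, and $P_D$ is the metric projection onto a nonempty, closed and convex set $D\subseteq\mathcal H$. Recall that such a set is weakly closed, and that every bounded sequence in $\mathcal H$ has a weakly convergent subsequence. The following properties are textbook facts; see \cite{BC}.

\begin{lemma}\label{proj}
For all $u,u'\in\mathcal H$ and $w\in D$,
\begin{itemize}
\item[{\rm(a)}] $\langle u-P_D(u),P_D(u)-w\rangle\ge0$;
\item[{\rm(b)}] $\|P_D(u)-P_D(u')\|\le\|u-u'\|$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{half}
Let $y,v\in\mathcal H$ and $T=\{w\in\mathcal H\mid\langle v,w-y\rangle\le0\}$. Then
\begin{itemize}
\item[{\rm(a)}] for each $u\in\mathcal H$ there is $s\ge0$ with $P_T(u)=u-sv$;
\item[{\rm(b)}] $P_T(y+tv)=y$ for every $t\ge0$.
\end{itemize}
\end{lemma}

Both parts of Lemma \ref{half} are trivial if $v=0$. Otherwise they are read off from the formula $P_T(u)=u-\max\{0,\langle v,u-y\rangle\}\,v/\|v\|^2$.

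\section{The Modified Subgradient Extragradient Method}\label{Main}

The method under study is \cite[Algorithm 3.1]{DGJ}.

\begin{algorithm}\label{MSEM}\textbf{(Dong, Gibali and Jiang)}

\textbf{Step 0}: Fix $\sigma>0$, $\rho,\mu\in(0,1)$, $\gamma\in(0,2)$ and $x^0\in\mathcal H$. Carry out the next two steps for $k=0,1,2,\dots$

\textbf{Step 1}: Let $\alpha_k$ be the first of the trial values $\sigma,\sigma\rho,\sigma\rho^2,\dots$ for which the point $y^k=P_C(x^k-\alpha_kF(x^k))$ satisfies
\begin{equation}\label{line}
\alpha_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\|.
\end{equation}
Terminate if $y^k=x^k$.

\textbf{Step 2}: Put
\begin{gather}
d^k=x^k-y^k-\alpha_k(F(x^k)-F(y^k)),\qquad
\rho_k=\frac{\langle x^k-y^k,d^k\rangle}{\|d^k\|^2},\label{rho}\\
T_k=\{w\in\mathcal H\mid\langle x^k-\alpha_kF(x^k)-y^k,w-y^k\rangle\le0\},\label{T}\\
x^{k+1}=P_{T_k}(x^k-\gamma\rho_k\alpha_kF(y^k)).\label{update}
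\end{gather}
\end{algorithm}

We abbreviate the residual, the normal vector of $T_k$ and the second stepsize by
\[
r^k=x^k-y^k,\qquad v^k=x^k-\alpha_kF(x^k)-y^k,\qquad\lambda_k=\gamma\rho_k\alpha_k.
\]
The definition of $d^k$ and the test \eqref{line} then read
\begin{equation}\label{basic}
d^k=\alpha_kF(y^k)+v^k,\qquad\|r^k-d^k\|\le\mu\|r^k\|,
\end{equation}
and Lemma \ref{proj}(a) gives
\begin{equation}\label{normal}
\langle v^k,y^k-w\rangle\ge0\quad\text{for all }w\in C.
\end{equation}
If the algorithm terminates, then $x^k=y^k\in C$ and $v^k=-\alpha_kF(x^k)$, so \eqref{normal} says that $x^k$ solves \eqref{VI}. We therefore assume from now on that $r^k\ne0$ for every $k$.

\subsection{Convergence Analysis}

The hypotheses are those of \cite{DGJ}.

\begin{condition}\label{c1}
The set $SOL(C,F)$ of solutions of \eqref{VI} is nonempty.
\end{condition}

\begin{condition}\label{c2}
$\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathcal H$.
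\end{condition}

\begin{condition}\label{c3}
There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal H$.
\end{condition}

We first check that the stepsizes exist and stay away from zero. For $\alpha_k$ this is the usual backtracking argument; compare \cite{Khobotov}.

\begin{lemma}\label{steps}
Under Condition \ref{c3}, Algorithm \ref{MSEM} is well defined, $\rho_k>1/2$, and $\lambda_k\ge\underline\lambda:=\frac\gamma2\min\{\sigma,\mu\rho/L\}$.
\end{lemma}

\textit{Proof.}
Every trial value not exceeding $\mu/L$ passes \eqref{line}. So $\alpha_k$ exists, and either $\alpha_k=\sigma$ or $\alpha_k/\rho>\mu/L$. By \eqref{basic}, $\|r^k-d^k\|^2<\|r^k\|^2$, that is, $\|d^k\|^2<2\langle r^k,d^k\rangle$. Hence $d^k\ne0$ and $\rho_k>1/2$. $\Box$
\vskip 2mm

The next lemma describes one step as seen from the predictor. Its two parts come from the two parts of Lemma \ref{half}. Set
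\[
c:=\gamma(2-\gamma)(1-\mu^2)\in(0,1).
\]

\begin{lemma}\label{key}
Under Conditions \ref{c2} and \ref{c3}, for every $k\ge0$ and $w\in C$,
\begin{align}
\|x^{k+1}-y^k\|^2&\le(1-c)\|x^k-y^k\|^2,\label{A}\\
\langle x^k-x^{k+1},y^k-w\rangle&\ge\lambda_k\langle F(w),y^k-w\rangle.\label{B}
\end{align}
\end{lemma}

\textit{Proof.}
By Lemma \ref{half}(b), $y^k=P_{T_k}(y^k+\gamma\rho_kv^k)$. Compare this with \eqref{update}. Since $P_{T_k}$ is nonexpansive and $\alpha_kF(y^k)+v^k=d^k$,
\begin{equation}\label{nonexp}
\|x^{k+1}-y^k\|\le\|r^k-\gamma\rho_kd^k\|.
\end{equation}
By \eqref{rho}, $p:=\rho_kd^k$ is the orthogonal projection of $r^k$ onto the line $\mathbb Rd^k$. It is at least as close to $r^k$ as $d^k$ is, so $\|r^k-p\|\le\mu\|r^k\|$ by \eqref{basic}. The Pythagorean theorem gives $\|p\|^2\ge(1-\mu^2)\|r^k\|^2$. As $\langle r^k,p\rangle=\|p\|^2$, we get
\begin{equation}\label{pyth}
\|r^k-\gamma p\|^2=\|r^k\|^2-\gamma(2-\gamma)\|p\|^2\le(1-c)\|r^k\|^2,
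\end{equation}
which proves \eqref{A}.

By Lemma \ref{half}(a), $x^k-x^{k+1}=\lambda_kF(y^k)+s_kv^k$ with $s_k\ge0$. So \eqref{normal} and monotonicity yield
\[
\langle x^k-x^{k+1},y^k-w\rangle\ge\lambda_k\langle F(y^k),y^k-w\rangle\ge\lambda_k\langle F(w),y^k-w\rangle.\quad\Box
\]

We can now prove \cite[Theorem 3.1]{DGJ}, together with an explicit Fej\'er inequality.

\begin{theorem}\label{main}
Let Conditions \ref{c1}--\ref{c3} hold. Then the iterates $x^k$ of Algorithm \ref{MSEM} converge weakly to a point of $SOL(C,F)$. Moreover, for all $x^*\in SOL(C,F)$ and $k\ge0$,
\begin{equation}\label{fejer}
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-c\,\|x^k-y^k\|^2.
\end{equation}
\end{theorem}

\textit{Proof.}
Let $x^*\in SOL(C,F)$. Expanding both squares around $y^k$, we have
\begin{equation}\label{expand}
\begin{aligned}
\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2
&=\|x^k-y^k\|^2-\|x^{k+1}-y^k\|^2\\
&\quad+2\langle x^k-x^{k+1},y^k-x^*\rangle.
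\end{aligned}
\end{equation}
The inner product is nonnegative by \eqref{B} and \eqref{VI}, so \eqref{A} gives \eqref{fejer}. Consequently $\|x^k-x^*\|$ converges, $\|x^k-y^k\|\to0$, and $\{x^k\}$ and $\{y^k\}$ are bounded. By \eqref{A}, also $\|x^k-x^{k+1}\|\le2\|x^k-y^k\|\to0$.

Suppose that a subsequence satisfies $x^{k_i}\rightharpoonup\hat x$. Then $y^{k_i}\rightharpoonup\hat x$, so $\hat x\in C$. Divide \eqref{B} by $\lambda_k\ge\underline\lambda$ and pass to the limit along the subsequence to obtain
\[
\langle F(w),w-\hat x\rangle\ge0\quad\text{for all }w\in C.
\]
Given $x\in C$, take $w=\hat x+t(x-\hat x)$ with $t\in(0,1]$, divide by $t$, and let $t\to0$. By continuity, $\langle F(\hat x),x-\hat x\rangle\ge0$. Thus $\hat x\in SOL(C,F)$.

Finally, let $\hat x$ and $\bar x$ be two weak subsequential limits. Both are solutions, so
\[
2\langle x^k,\hat x-\bar x\rangle=\|x^k-\bar x\|^2-\|x^k-\hat x\|^2+\|\hat x\|^2-\|\bar x\|^2
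\]
converges. Its limits along the two subsequences agree, which gives $\|\hat x-\bar x\|^2=0$. The bounded sequence $\{x^k\}$ therefore has exactly one weak subsequential limit, and converges weakly to it. $\Box$

\begin{remark}
\begin{itemize}
\item[{\rm(1)}] Monotonicity was used only between points of $C$. The proof also covers a fixed stepsize $\alpha_k=\alpha\in(0,1/L)$, which is the case $\sigma=\alpha$, $\mu=\alpha L$.

\item[{\rm(2)}] Replacing $\gamma\rho_k$ by $1$ gives the method \eqref{SEM}. Then \eqref{nonexp} and \eqref{basic} yield \eqref{A} directly with $c=1-\mu^2$, and the rest is unchanged. So the weak convergence of the method of \cite{CGR} follows as well.

\item[{\rm(3)}] The contraction inequality in \cite[Lemma 3.3]{DGJ} has the additional term $-\|x^k-x^{k+1}-\gamma\rho_kd^k\|^2$, which is not needed for convergence. To recover that inequality, use firm nonexpansiveness in \eqref{nonexp} and insert the result, with the equality in \eqref{pyth}, into \eqref{expand}.
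\end{itemize}
\end{remark}

\section{An example}\label{Ex}

The constant in \eqref{fejer} cannot be increased for any choice of the parameters. To see this, let $C=\mathcal H=\mathbb R^2$, $b=\mu/\sqrt{1-\mu^2}$ and
\[
F(x)=\frac1\sigma\begin{pmatrix}0&-b\\ b&b^2\end{pmatrix}x,\qquad x^0=(1-b^2,\,b).
\]
This linear mapping is invertible and $\langle F(x),x\rangle=b^2x_2^2/\sigma\ge0$. Hence Conditions \ref{c1}--\ref{c3} hold with $SOL(C,F)=\{0\}$. The first trial value $\sigma$ produces
\[
y^0=(1,0),\qquad v^0=0,\qquad r^0=(-b^2,b),\qquad d^0=(0,b).
\]
It is accepted, because $\|r^0\|^2=b^2/(1-\mu^2)$ and so $\|r^0-d^0\|=b^2=\mu\|r^0\|$. Then $\rho_0=1$ and $x^1=(1-b^2,(1-\gamma)b)$, and therefore
\[
\|x^0\|^2-\|x^1\|^2=\gamma(2-\gamma)b^2=c\,\|x^0-y^0\|^2.
\]

For comparison, the coefficient of $\|x^k-y^k\|^2$ in \cite[Eq.~(38)]{DGJ} has the factor $(1-\mu)^3/(1+\mu^2)$ in place of $1-\mu^2$. For $\mu=0.85$, the value used in the experiments there, these factors are about $0.002$ and $0.28$.

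\section{Final Remarks}\label{Fin}

The convergence of Algorithm \ref{MSEM} rests on the two inequalities of Lemma \ref{key}, which also identify the method as an inexact proximal point method. Indeed, by \eqref{normal} the vector $u^k=F(y^k)+(s_k/\lambda_k)v^k$ lies in $F(y^k)+N_C(y^k)$, where $N_C$ is the normal cone of $C$, and
\[
x^{k+1}=x^k-\lambda_ku^k,\qquad\|\lambda_ku^k+y^k-x^k\|\le\sqrt{1-c}\,\|y^k-x^k\|.
\]
This is a step of the hybrid proximal extragradient method \cite{SS} with enlargement parameter zero. The proof above uses neither the convergence theorem for that method nor the maximal monotonicity of $F+N_C$.

Some ingredients have earlier relatives. That $d^k$ and $\alpha_kF(y^k)$ differ by a normal vector underlies the paired search directions of \cite{He,CGH}. Relative error bounds control a projection step in \cite{SS2}, and directions of the form $F(y)+v$ with $v\in N_C(y)$ are used to design extragradient methods in \cite{BDP}. In Algorithm \ref{MSEM}, the projection onto $T_k$ selects such a direction automatically.

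\end{document}
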